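# A Short Convergence Proof for the Diversity-Adjusted Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A step size that responds to gradient noise needs no decay schedule, but it is random, which complicates its analysis. Yazdkhasti, Jiang and Stich showed that SGD with their diversity-adjusted step size converges at rate $O(1/\sqrt T)$ on smooth functions and at rate $O(1/T)$ on smooth, strongly convex functions. Their proof of the second rate uses two lemmas and an induction over the iterates of a rational map. We give a direct proof in which one application of the AM–GM inequality turns the one-step estimate into a telescoping sum. It needs no auxiliary lemma, no nonlinear recursion and no Jensen inequality, and it loses nothing in the constants. The same inequality also proves the nonconvex rate.

## 1. Introduction

Stochastic gradient descent (SGD) must shorten its steps once noise dominates the gradient. Yazdkhasti, Jiang and Stich [9] achieve this by dividing the classical step $1/L$ by the *gradient diversity*, the ratio of the second moment of the stochastic gradient to the squared norm of its mean. They prove two convergence theorems for this idealized rule.

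The difficulty lies in their second theorem, which concerns strongly convex functions. Each step contracts the expected squared distance to the minimizer, but the contraction factor is random, is correlated with that distance, and can approach one. The known proof bounds the factor by a rational function of the distance and then solves the resulting nonlinear recursion.

We show that this recursion can be avoided. Apply AM–GM to the diversity before averaging over the iterate. It follows that $t^2\,\mathbb E\|\mathbf x_t-\mathbf x^\star\|^2$ grows by at most a constant per iteration, which proves the theorem. We also prove the nonconvex theorem, so that both results of [9] follow from one inequality. The original proof of that theorem is already short, and the simplification we claim concerns the strongly convex one.

## 2. Related Works

Yin et al. [11] introduced gradient diversity, and Schaul et al. [8] derived a variance-dependent step size for quadratic models. Köhne et al. [4] also build step sizes from the smoothness constant and the local variance. Yehudai et al. [10] prove a nonconvex rate for the rule of [9] with the local variance replaced by its upper bound.

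Oberman and Prazeres [6] analyze a stochastic Polyak step size by iterating a rational map, and [9] adapts their argument. These two papers are the closest to ours, and we know of no other proof in the literature of the strongly convex theorem of [9]. We keep their one-step estimates, which we prove again, and replace the rest.

Hazan and Kakade [2] treat the deterministic Polyak step size and solve a quadratic recursion by induction. Gower et al. [1] and Orabona and D'Orazio [7] give more recent analyses of stochastic Polyak methods. The latter also use the inequality between harmonic and arithmetic means to control sums of adaptive steps. These results concern other step sizes.

Our tools are classical. Comparing a greedy step with a deterministic one is familiar from the Frank–Wolfe method with line search [3], and it is how [9] proves the nonconvex rate. Lacoste-Julien et al. [5] telescope with polynomial weights to simplify the analysis of SGD with a prescribed schedule. Our contribution is to combine these two ideas so that they handle the random contraction factor.

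## 3. Proposed Methods

This section fixes the notation and isolates the inequality behind both proofs.

**Problem Setting.** Let $f(\mathbf x)=\mathbb E_\xi f(\mathbf x,\xi)$ be differentiable on $\mathbb R^d$, with $f^\star=\inf f>-\infty$ and unbiased stochastic gradients, $\mathbb E_\xi\nabla f(\mathbf x,\xi)=\nabla f(\mathbf x)$. From a fixed point $\mathbf x_0$ and independent samples $\xi_t$, SGD computes

$$\mathbf x_{t+1}=\mathbf x_t-\gamma_t\nabla f(\mathbf x_t,\xi_t).$$

Write $\mathbf g_t=\nabla f(\mathbf x_t)$, and let $\mathbb E_t$ denote expectation over $\xi_t$ given the past. The step size of [9] is

$$\gamma_t=\frac1{LD_t},\qquad D_t=\frac{\mathbb E_t\|\nabla f(\mathbf x_t,\xi_t)\|^2}{\|\mathbf g_t\|^2},\tag{1}$$

with $\gamma_t=0$ when $\mathbf g_t=0$.

**Stepsize Properties.** Suppose that $\mathbf g_t\ne0$ and that the stochastic gradient has variance at most $\sigma^2$. Its second moment is $\|\mathbf g_t\|^2$ plus its variance, so (1) gives

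$$\gamma_t^2\,\mathbb E_t\|\nabla f(\mathbf x_t,\xi_t)\|^2=\frac{\gamma_t}{L}\|\mathbf g_t\|^2,\qquad D_t\le1+\frac{\sigma^2}{\|\mathbf g_t\|^2}.\tag{2}$$

**Discussion.** The guaranteed progress of a step is proportional to $1/D_t$, while the variance bound controls $D_t$. The AM–GM inequality connects the two:

$$2w\le\frac{w^2}{u}+u\qquad(u>0,\ w\in\mathbb R).\tag{3}$$

We take $u$ proportional to $D_t$ and $w$ deterministic. The resulting estimate is linear in the error with deterministic coefficients, so we can take its expectation directly. The nonconvex proof uses $w=\sqrt T$, and the strongly convex proof uses $w=t+1$.

## 4. Convergence Rate

The following are Theorems 1 and 2 of [9]. The assumptions and proofs are in Appendix A.

**Theorem 1** *Assume $L$-smoothness (6) and bounded variance (8). For every $T\ge1$, SGD with step size (1) satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2L(f(\mathbf x_0)-f^\star)+\sigma^2}{\sqrt T}.\tag{4}$$

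**Theorem 2** *Assume in addition $\mu$-strong convexity (7), and let $\mathbf x^\star$ be the minimizer of $f$. For every $T\ge1$,*

$$\mathbb E\|\mathbf x_T-\mathbf x^\star\|^2\le\frac{2L}{\mu}\cdot\frac{\max\{\sigma^2/\mu^2,\ \|\mathbf x_0-\mathbf x^\star\|^2\}}{T}.\tag{5}$$

The appendix of [9] contains a slightly sharper form of (5). Remark 3 recovers it exactly.

## 5. Conclusion

Both convergence guarantees for the diversity-adjusted step size follow from a one-step estimate, AM–GM and a telescoping sum. In the strongly convex case this removes the analysis of a nonlinear recursion while preserving the bound. As in [9], the theorems concern the exact diversity and do not cover variants that estimate it.

## Appendix A. Assumptions and Proofs

Each condition below is required for all $\mathbf x,\mathbf y\in\mathbb R^d$, with $L,\mu>0$.

**Assumption 1** *($L$-smoothness)*

$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2.\tag{6}$$

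**Assumption 2** *($\mu$-strong convexity)*

$$f(\mathbf y)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\mu2\|\mathbf y-\mathbf x\|^2.\tag{7}$$

**Assumption 3** *(Bounded variance)*

$$\mathbb E_\xi\|\nabla f(\mathbf x,\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2.\tag{8}$$

The assumptions printed in [9] contain two misprints: the variance bound lacks the square, and the inner product in the smoothness condition has the wrong sign. With the sign corrected, that condition makes $\nabla f$ $L$-Lipschitz and hence implies (6). We therefore assume no more than [9] does.

**Proof [Proof of Theorem 1]** Suppose that $\mathbf g_t\neq0$. By (6) and (2),

$$f(\mathbf x_t)-\mathbb E_tf(\mathbf x_{t+1})\ge\gamma_t\|\mathbf g_t\|^2-\frac{\gamma_t}2\|\mathbf g_t\|^2=\frac{\|\mathbf g_t\|^2}{2LD_t}.$$

Apply (3) with $u=D_t$ and $w=\sqrt T$, and then (2):

$$2\sqrt T\,\|\mathbf g_t\|^2\le\Big(\frac T{D_t}+D_t\Big)\|\mathbf g_t\|^2\le2LT\big(f(\mathbf x_t)-\mathbb E_tf(\mathbf x_{t+1})\big)+\|\mathbf g_t\|^2+\sigma^2.$$

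The inequality between the outer terms also holds when $\mathbf g_t=0$, since then $\mathbf x_{t+1}=\mathbf x_t$. Subtract $\|\mathbf g_t\|^2$, take expectations and average over $t<T$. The right side telescopes to at most $2L(f(\mathbf x_0)-f^\star)+\sigma^2$. Since $2\sqrt T-1\ge\sqrt T$, this proves (4). ■

**Proof [Proof of Theorem 2]** Put $r_t=\|\mathbf x_t-\mathbf x^\star\|^2$, $s=\sigma^2/\mu^2$ and $\kappa=L/\mu\ge1$. We start from the standard inequalities

$$2\langle\mathbf g_t,\mathbf x_t-\mathbf x^\star\rangle-\mu r_t\ \ge\ 2\big(f(\mathbf x_t)-f^\star\big)\ \ge\ \max\big\{\|\mathbf g_t\|^2/L,\ \mu r_t\big\}.\tag{9}$$

The first is (7). The two bounds in the maximum come from (6) with $(\mathbf x,\mathbf y)=(\mathbf x_t,\mathbf x_t-\mathbf g_t/L)$ and from (7) with $(\mathbf x,\mathbf y)=(\mathbf x^\star,\mathbf x_t)$. In particular $\langle\mathbf g_t,\mathbf x_t-\mathbf x^\star\rangle\ge\mu r_t$, so $\|\mathbf g_t\|^2\ge\mu^2r_t$ by Cauchy–Schwarz.

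Suppose that $\mathbf g_t\ne0$. Then (2) gives $D_tr_t\le r_t+s$. Expanding the square and using (2) and (9),

$$\mathbb E_tr_{t+1}=r_t-\gamma_t\Big(2\langle\mathbf g_t,\mathbf x_t-\mathbf x^\star\rangle-\frac{\|\mathbf g_t\|^2}L\Big)\le\Big(1-\frac1{\kappa D_t}\Big)r_t.\tag{10}$$

Multiply by $w^2$, for any real $w$, and apply (3) with $u=\kappa D_t$:

$$w^2\,\mathbb E_tr_{t+1}\le(w^2-2w+\kappa D_t)\,r_t\le(w-1)^2r_t+(\kappa-1)r_t+\kappa s.\tag{11}$$

If $\mathbf g_t=0$, then $r_{t+1}=r_t=0$, and the inequality between the outer terms still holds. In both cases $\mathbb E_tr_{t+1}\le r_t$, so $\mathbb Er_t\le r_0$. Taking expectations therefore gives

$$w^2\,\mathbb Er_{t+1}\le(w-1)^2\,\mathbb Er_t+C,\qquad C:=(\kappa-1)r_0+\kappa s.\tag{12}$$

Set $w=t+1$ and sum over $t<T$ to obtain $T^2\,\mathbb Er_T\le TC$. Since $C\le2\kappa\max\{s,r_0\}$, this proves (5). ■

**Remark 3** If $r_0>0$, take $w=t+1+b$ in (12), where $b=C/r_0$. The sum becomes $(T+b)^2\,\mathbb Er_T\le b^2r_0+TC=C(T+b)$, that is,

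$$\mathbb Er_T\le\frac{C}{T+C/r_0}.$$

This is exactly the bound in equations (14)–(15) of [9], whose constant $\alpha$ equals $1/C$. If $r_0=0$, every iterate equals $\mathbf x^\star$.

## Appendix B. Comparison to related works

The proof in [9], following [6], also starts from (10). It then inserts a lower bound on the step size, equivalent to our $D_tr_t\le r_t+s$, and obtains

$$\mathbb E_tr_{t+1}\le\psi(r_t),\qquad\psi(z)=z-\frac{z^2}{\kappa(z+s)}.$$

Completing that argument takes four further steps:

1. A lemma shows that $\psi\big(1/(\alpha t+r_0^{-1})\big)\le1/(\alpha(t+1)+r_0^{-1})$ for a suitably chosen $\alpha$.
2. Monotonicity of $\psi$ allows an upper bound to be substituted into it.
3. Concavity of $\psi$ and Jensen's inequality give $\mathbb E\psi(r_t)\le\psi(\mathbb Er_t)$. This step is not written in [9], but it is needed because the induction hypothesis bounds only $\mathbb Er_t$.
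4. An induction on $t$ combines these facts.

One can shorten this route by reducing it to a quadratic recursion $a_{t+1}\le a_t-ca_t^2$, of the kind solved in [2]. One must then still move an expectation through a nonlinear function and solve a nonlinear recursion.

In our proof, line (11) and a sum replace all four steps. The map $\psi$ never appears, only linearity and monotonicity of expectation are used, and the constant $C$ comes out of the calculation without having to be chosen in advance.
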